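# POLYLOGARITHMIC HISTORY SENSITIVITY: OPTIMAL MEMORY WITHOUT FILTER STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalizing the history Jacobian of a recurrent policy presumes that a good policy can have a small one. We prove this for terminal decisions without assuming that the filter or the network forgets. In every hidden Markov model with a fixed number of states, observed in Gaussian noise of fixed dimension and variance, the expected squared Jacobians of the Bayes filter with respect to all $H$ past inputs sum to at most a power of $\log H$. The kernels may vary with time and contain zeros. No mixing or observability is needed. Every such decision task therefore has a near-optimal policy with a polylogarithmic Lipschitz constant over the entire noisy history. The power of the logarithm must grow with the number of states, for every near-optimal policy and architecture. In arbitrary POMDPs, we show that the sensitivity of the entropy-regularized optimal policy is proportional to the marginal value of reducing sensor noise. This gives a horizon-free bound on stage-averaged sensitivity at most noise levels. An eight-state construction shows that feedback can make the remaining levels worse than polylogarithmic.

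## 1 INTRODUCTION

A policy with long memory has many past inputs through which noise can reach its decision. If optimal behavior must amplify that noise, then a sensitivity penalty conflicts with the reward, however well the network is trained. We ask how much sensitivity optimal memory requires.

The question comes from GAMPO (Anonymous, 2027), which penalizes squared derivatives of LSTM logits with respect to all earlier inputs. Its memory-to-belief bound assumes a contracting Bayes filter, and three of its four tasks violate that assumption. The penalty helps when the past is irrelevant and increases regret on the one main task with a contracting filter. That work leaves open whether useful memory and small sensitivity are compatible. Like Temporal Range (Lafuente-Mercado et al., 2025), it also gives no exact relation between sampled derivatives and value.

Filtering theory controls long histories through mixing or observability (Atar & Zeitouni, 1997; Han & Marcus, 2006; Tadić & Doucet, 2018; Golowich et al., 2023). The resulting bounds deteriorate as those conditions weaken. Without such conditions, we know of no sensitivity bound below a power of the horizon. The closest analogue is the coin theorem, which shows that read-once branching programs of fixed width amplify input bias only polylogarithmically (Brody & Verbin, 2010; Steinberger, 2013). It does not cover a Bayes filter, whose state ranges over a continuum and whose inputs are dependent.

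We contribute (i) a polylogarithmic sensitivity bound, uniform over all hidden Markov models with a given number of states; (ii) a lower bound for every near-optimal policy; (iii) an identity between sensitivity and value, which turns the first bound into a uniform perturbation certificate; and (iv) a construction showing that the restriction on feedback is necessary. The results concern which policies exist. We make no claim that gradient training finds them. Table 1 identifies the earlier ideas used in the proofs.

## 2 Problem and History Sensitivity

Consider a POMDP with horizon $H$, finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and standard Borel spaces. At stage $h$, a stage-dependent kernel draws $(S_h,G_h,O_h)$ given $(S_{h-1},A_{h-1})$. Here $S_h$ is latent, $G_h\in\mathbb R^d$ is a bounded clean feature, and $O_h$ is observed exactly. The agent also receives

$$Y_h=G_h+\sigma\xi_h,\qquad \xi_h\sim\mathcal N(0,I_d)\ \text{independently}.$$

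The history is $\mathsf H_h=(Y_{1:h},O_{1:h},A_{1:h-1})$, and the belief is $b_h=\mathbb P(S_h\in\cdot\mid\mathsf H_h)$. Rewards $r_h(S_h,A_h)$ lie in $[0,1]$. None of our bounds depends on the size of $G_h$.

A *terminal-decision task* has forced actions and zero rewards before stage $H$. The delayed-recall, conditional-recall, and filter-stable tasks of Anonymous (2027) have this form once their inputs carry Gaussian noise.

**Definition 1** (History sensitivity)**.** *For a map $p$ from stage-$h$ histories to probability vectors, continuously differentiable in $Y$, let*

$$\mathcal I_{h,s}(p)=\mathbb E\sum_a p(a\mid\mathsf H_h)\,\big|\nabla_{Y_s}\log p(a\mid\mathsf H_h)\big|^2,\qquad \mathcal I_h(p)=\sum_{s\le h}\mathcal I_{h,s}(p).$$

*The derivative holds all other history entries fixed, including actions. Zero-probability terms are omitted. For a policy, the expectation follows that policy.*

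For a softmax with logits $\ell$, the integrand is the variance under $p$ of the rows of $\partial\ell/\partial Y_s$. It is invariant under common logit shifts and is at most $\|\partial\ell/\partial Y_s\|_{\rm op}^2$, the quantity GAMPO penalizes. We sum over past inputs without dividing by their number.

## 3 Sensitivity of the Bayes Filter

### 3.1 A bound without filter contraction

**Theorem 2** (Polylogarithmic filter sensitivity)**.** *For each $n$ there is a constant $C_n$ such that every terminal-decision task with $n$ latent states satisfies, at every $\sigma>0$,*

$$\mathcal I_H(b_H)\le\frac{\Lambda}{\sigma^2},\qquad \Lambda:=C_n\,d^2\log^{14n+2}(Hd+2).\tag{1}$$

The kernels may depend arbitrarily on the stage and on $H$. They may permute states, preserve a cue forever, or make different states almost indistinguishable. Independent distractor coordinates do not count toward $d$, since the belief ignores them.

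Squaring the Jacobians is essential. For a static bit with signal $\pm H^{-1/2}$ and $\sigma=1$, their unsquared norms sum to order $\sqrt H$.

The proof replaces a forgetting rate by an integer: how many independent posterior paths can avoid one another on an interval. Suppose that $r$ paths can do so, while any $r+1$ soon meet. The posterior then splits into $r$ strands with few switches between them. We show that the relative likelihoods of these strands vary slowly when the observation noise is rotated. Descending from $r=n$ to $r=1$ costs a fixed power of the logarithm at each step.

**Corollary 3** (Low-sensitivity terminal control)**.** *In the setting of Theorem 2, let $\pi$ be the softmax with logits $\ell_a=\langle r_H(\cdot,a),b_H\rangle/\tau$, where $\tau>0$. Then*

$$V^\pi\ge V^\star-\tau\log|\mathcal A|,\qquad \mathcal I_H(\pi)\le\frac{\Lambda}{4\tau^2\sigma^2},\qquad \sum_s\mathbb E\Big\|\frac{\partial\ell}{\partial Y_s}\Big\|_{\rm op}^2\le\frac{|\mathcal A|\Lambda}{4\tau^2\sigma^2}.$$

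This policy is recurrent, with the $n$-dimensional belief as its state.

### 3.2 Sensitivity that near-optimal policies cannot avoid

**Theorem 4** (Necessary sensitivity)**.** *There are absolute constants $c,\epsilon_0>0$ such that, for every integer $1\le D\le c\log H$, some terminal-decision task has $2\cdot4^D$ states, two actions, $d=\sigma=1$, and the following property. Every continuously differentiable policy with $V^\pi\ge V^\star-\epsilon_0$ satisfies*

$$\mathcal I_H(\pi)\ge c\,\big(c\log H/D\big)^{D/2}.$$

For fixed large $n$, the worst-case sensitivity of near-optimal control thus lies between $(\log H)^{\Omega(\log n)}$ and $(\log H)^{O(n)}$. Taking $D$ to be a small multiple of $\log H$ shows that polynomially many states can force polynomial sensitivity.

## 4 From Sensitivity to Value and Uniform Certificates

We now allow decisions at every stage and arbitrary latent spaces. Give stage $s$ its own noise variance $v_s>0$, and define

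$$V_\tau(v)=\max_\pi\ \mathbb E\sum_h\Big[r_h-\tau\,\mathrm{KL}\big(\pi_h(\cdot\mid\mathsf H_h)\,\|\,\mathrm{unif}\big)\Big],$$

where $\mathrm{unif}$ is uniform on the actions admissible at stage $h$. Let $\pi^v$ be the maximizer.

**Theorem 5** (Sensitivity–value identity)**.** *For every POMDP of Section 2 and every $\tau>0$,*

$$\sum_{h\ge s}\mathcal I_{h,s}(\pi^v_h)=-\frac2\tau\,\frac{\partial V_\tau}{\partial v_s}(v).\tag{2}$$

The left side uses local derivatives with recorded actions held fixed. The right side measures a closed-loop effect, with all behavior reoptimized. At the regularized optimum, an input has influence exactly in proportion to its marginal value.

**Corollary 6** (Sensitivity budget)**.** *With common variance $v_s=\sigma^2$,*

$$\int_0^\infty\frac{\sigma^2}{H}\sum_{h=1}^H\mathcal I_h(\pi^v_h)\,\frac{d\sigma}{\sigma}\le\frac1\tau.$$

*In particular, stage-averaged sensitivity exceeds $t/\sigma^2$ only on a set of values of $\log\sigma$ of measure at most $1/(\tau t)$.*

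This budget is independent of the horizon, dimension, and state space, but it gives no bound at a prescribed $\sigma$. Theorem 2 supplies that bound for terminal decisions. Together, the two theorems also control finite perturbations.

**Corollary 7** (Uniform certificate)**.** *In the setting of Theorem 2, write $V^\star(\sigma^2)$ for the optimal value. For every $\delta>0$,*

$$0\le V^\star(\sigma^2)-V^\star((1+\delta)\sigma^2)\le\sqrt{\Lambda\delta\log|\mathcal A|/2}.\tag{3}$$

*For every $\epsilon>0$, some $\epsilon$-optimal policy satisfies, for all $y,y'\in\mathbb R^{Hd}$ and all exact observations $o$,*

$$\mathrm{TV}\{\pi(\cdot\mid y,o),\pi(\cdot\mid y',o)\}\le\frac{\sqrt{\Lambda\log|\mathcal A|}}{\sigma\epsilon}\,|y-y'|.\tag{4}$$

## 5 Feedback and Exceptional Noise Levels

When actions respond to noisy observations, a small environment can use the agent's memory to amplify a change in sensor quality.

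**Theorem 8** (Sharp thresholds under feedback)**.** *There is $c>0$ such that, for all large $H$, some POMDP has eight latent states, $d=1$, $O(\sqrt{\log H})$ actions, only a terminal reward, and noise levels satisfying*

$$1<\sigma_+/\sigma_-\le1+e^{-c\sqrt{\log H}},\qquad V^\star(\sigma_-^2)\ge0.9,\qquad V^\star(\sigma_+^2)\le0.1.$$

*For $\tau=1/(10H\log|\mathcal A|)$, some $\sigma\in[\sigma_-,\sigma_+]$ has $\sigma^2H^{-1}\sum_h\mathcal I_h(\pi_h^v)\ge e^{c\sqrt{\log H}}$.*

Hence no polylogarithmic version of (3) holds for all finite POMDPs.

## 6 Discussion and Conclusion

In finite-state terminal-decision tasks with Gaussian noise, long memory is compatible with small total sensitivity, even when the filter never forgets. Polynomial growth in the horizon is therefore never required by such a task. For general POMDPs, Equation (2) gives Jacobian audits an exact interpretation at the regularized optimum.

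Theorem 2 is asymptotic, and its constants are not informative at the horizons used by GAMPO. We have not bounded the LSTM size needed to represent the policies above. The correct exponent between $\log n$ and $n$ remains open, as does a subpolynomial bound at every noise level under feedback.

# SUPPLEMENTARY MATERIAL

## A Relation to Prior Work and Scope of the Claims

Table 1: Earlier results and techniques, and their role here.

| Line of work | Established result or tool | Use or distinction here |
|---|---|---|
| Anonymous (2027); Lafuente-Mercado et al. (2025) | Jacobian audits of memory | We bound the sensitivity required by optimal behavior |
| Tadić & Doucet (2018) | Stability of filter parameter derivatives under strong mixing | Theorem 2 treats input derivatives with no mixing |
| Brody & Verbin (2010); Steinberger (2013) | Induction on branching-program width | Our induction counts nonmeeting posterior paths |
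| Blackwell (1945); Karlin & McGregor (1959); Pisier (1986) | Decomposition of inhomogeneous chains; tail swapping; Gaussian rotation | Ideas used for Theorem 2 |
| Arıkan (2009) | Repetition and parity transforms of channels | Building blocks for Theorem 4 |
| Guo et al. (2005); Méasson et al. (2009); Mei et al. (2020) | Information derivatives; area theorems; suboptimality as a KL divergence | Theorem 5 is a control analogue of the first two, derived from the third |
| Cohen et al. (2019); Kumar et al. (2022) | Certificates from randomized smoothing | Equation (3) bounds the value lost by smoothing |
| Valiant (1984); Freivalds (1981) | Bias amplification; verification through rare events | Building blocks for Theorem 8 |

## B Proofs

### B.1 Gaussian rotation

Take $\sigma=1$, let $\xi'$ be an independent copy of $\xi$, and put

$$Y(\theta)=G+\xi\cos\theta+\xi'\sin\theta.$$

Conditionally on the latent variables, $Y(\theta)$ has the same law for every real $\theta$, with independent stages.

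For a square-integrable function $f$ of the latent variables and $Y$, let $f'$ be its value at $Y(\theta)$, where $\cos\theta=1-u$ and $u\in[0,1]$. Conditionally on the latent variables, expand $f$ in Hermite polynomials of $\xi$. If $a_j$ is the expected squared norm of the degree-$j$ part, then

$$\mathbb Eff'=\sum_j(1-u)^ja_j,\qquad \mathbb E|\nabla f|^2=\sum_jja_j,\qquad \mathbb E\|\nabla^2f\|_F^2=\sum_jj(j-1)a_j.$$

These standard identities show that $\mathbb Eff'\ge(\mathbb Ef)^2$, and that $\mathrm{NS}_u(f):=\mathbb E(f-f')^2$ is concave in $u$ and vanishes at zero. Since $ju-j(j-1)u^2/2\le1-(1-u)^j\le ju$, they also give

$$\frac{\mathrm{NS}_u(f)}{2u}\le\mathbb E|\nabla f|^2\le\frac{\mathrm{NS}_u(f)}{2u}+\frac u2\,\mathbb E\|\nabla^2f\|_F^2.\tag{5}$$

### B.2 Transfer matrices and the filter bound

To prove Theorem 2, rescale to $\sigma=1$ and condition on $O_{1:H}$. The conditional law is again Markov, with kernels $\mathsf K_t(a;b,dg)$ for $(S_t,G_t)$ given $S_{t-1}=a$. Add a dummy state $S_0$, on which $\mathsf K_1$ does not depend. Set $N=Hd+2$ and $L=\log N$.

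An interval $I=(s,t]$ consists of the steps $s+1,\dots,t$. A path on it records the states at times $s,\dots,t$. With $\varphi$ the standard Gaussian density, define

$$M_t(\theta)_{ab}=\int\varphi(Y_t(\theta)-g)\,\mathsf K_t(a;b,dg),\qquad M_I=M_{s+1}\cdots M_t.$$

Through Section B.4, the unsubscripted matrix norm $\|\cdot\|$ is the sum of absolute entries. It is submultiplicative. Let $\nu_I^\theta$ give a path $x$ probability

$$\prod_{j\in I}M_j(\theta)_{x_{j-1}x_j}\big/\|M_I(\theta)\|.$$

This is the law of a Markov chain. Two paths *meet* if they occupy the same state at the same time. Let $\alpha_r(I,\theta)$ be the probability that no two of $r$ independent $\nu_I^\theta$-paths meet. Thus $\alpha_1=1$ and $\alpha_{n+1}=0$.

Let $\mathcal C(\rho,\eta)$ consist of the functions $f(0)e^{\ell(\theta)}$ with $f(0)\ge0$, where $\ell$ is holomorphic on $|\theta|<\rho$, real on the real axis, zero at zero, and bounded in modulus by $\eta$. We use three closure properties.

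- Multiplication and division add the values of $\eta$.
- Schwarz's lemma gives $\mathcal C(\rho,\eta)\subset\mathcal C(t\rho,t\eta)$ for $0<t\le1$.
- For $\eta\le1$, the class is closed under sums and positive integrals. Indeed, the exponential maps the disc of radius $\eta$ injectively onto a convex set, because $\operatorname{Re}(1+z)\ge0$ there.

Given a finite set $\Theta\subset\mathbb R$ containing zero, call $I$ *$(\rho,\varepsilon)$-tame* if some matrix $\widetilde M$ with entries in $\mathcal C(\rho,1)$ satisfies

$$\Big\|\frac{M_I(\theta)}{\|M_I(\theta)\|}-\widetilde M(\theta)\Big\|\le\varepsilon\qquad(\theta\in\Theta,\ |\theta|<\rho).$$

The matrix $\widetilde M$ may depend on all sampled variables.

**Proposition 9** (Tameness from nonmeeting paths)**.** *Fix $1\le r\le n+1$ and $p\ge1$. There are $c,N_0>0$, depending only on $n,p$, with the following property. If $N\ge N_0$ and $\Theta$ is deterministic with $|\Theta|\le N^p$, then with probability at least $1-N^{-p}$, all single steps and all intervals with $\alpha_r(I,0)\ge N^{-p}$ are $(\rho_r,N^{-p})$-tame, where*

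$$\rho_r=\frac{c}{d\,L^{7(n+1-r)+1}}.$$

We first deduce Theorem 2. Write $b_a=b_H(a)$, omitting impossible states. Let $m,\Sigma$ be the posterior mean and covariance of $G=G_{1:H}$, and let $e=\mathbb E[|\xi|^2\mid Y]$. Define $m_a,\Sigma_a,e_a$ by conditioning also on $S_H=a$. Differentiation gives

$$\nabla\log b_a=m_a-m,\qquad \nabla^2\log b_a=\Sigma_a-\Sigma.$$

Hence $\mathcal I_H(b_H)\le\mathbb E\operatorname{tr}\Sigma\le Hd$, which covers bounded $N$. Also $|m_a-m|^2\le2(e_a+e)$ and $\|\Sigma_a-\Sigma\|_F\le e_a+e$. Therefore

$$\sum_a\mathbb E\|\nabla^2\sqrt{b_a}\|_F^2\le\mathbb E\sum_ab_a(e_a+e)^2\le4\mathbb E|\xi|^4\le4N^2.\tag{6}$$

Apply Proposition 9 with $r=1$, $p=6$, and $\Theta=\{0,\theta_*\}$, where $\theta_*=N^{-3}<\rho_1$ for large $N$. The belief consists of the column sums of the normalized matrix $M_{(0,H]}$. Except with probability $N^{-6}$, it is therefore within $N^{-6}$ in $\ell_1$, at both angles, of a vector with entries in $\mathcal C(\rho_1,1)$. Schwarz's lemma and $(\sqrt x-\sqrt y)^2\le|x-y|$ yield

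$$\sum_a\mathrm{NS}_u(\sqrt{b_a})\le C\theta_*^2/\rho_1^2,\qquad u=1-\cos\theta_*.$$

Since $\mathcal I_H(b_H)=4\sum_a\mathbb E|\nabla\sqrt{b_a}|^2$, Equations (5) and (6) bound it by $C/\rho_1^2$. This is (1). It remains to prove Proposition 9.

### B.3 Local comparison and interpolation

**Lemma 10** (Balance)**.** *Let $K\ge1$. Except with probability $n^2N^2|\Theta|/K$, at every angle of $\Theta$, every partition of an interval into $k$ consecutive intervals satisfies*

$$\prod_{j=1}^k\|M_{I_j}\|\le K^k\|M_I\|.\tag{7}$$

*On this event the following hold.*

*(a) The marginal of $\nu_I$ on a subinterval $I'$ is at most $K^3\nu_{I'}$. In particular, $\alpha_r(I,\theta)\le K^{3r}\alpha_r(I',\theta)$.*

*(b) Write $P_j=M_{I_j}/\|M_{I_j}\|=\sum_\lambda B_j^\lambda$ with nonnegative summands. If $\sum_\lambda\|B_j^\lambda-\widetilde B_j^\lambda\|\le\varepsilon$ for each $j$ and $4k\varepsilon K^3\le1$, then*

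$$\sum_{\lambda_1,\dots,\lambda_k}\Big\|\prod_jB_j^{\lambda_j}-\prod_j\widetilde B_j^{\lambda_j}\Big\|\le2k\varepsilon K^3\|P_1\cdots P_k\|.$$

*(c) Suppose each $I_j$ is $(\rho,\varepsilon)$-tame, $4k\varepsilon K^3\le1$, and $0<\eta\le1$. There is a Markov law on the $k+1$ endpoint states, with probabilities in $\mathcal C(\eta\rho/(2k),\eta)$, that is within $4k\varepsilon K^3$ in $\ell_1$ of their law under $\nu_I^\theta$ at the angles of $\Theta$ in this disc. In particular, $I$ is $(\rho/(2k),4k\varepsilon K^3)$-tame.*

*Proof.* Given $S_s=a$, the density of $(S_t,Y_I(\theta))$ at $(b,y)$ is the $(a,b)$ entry of $M_I$ evaluated at $y$. Hence

$$\mathbb E\big[\|M_I\|/(M_I)_{S_sS_t}\big]\le n\int\|M_I\|\,dy=n^2.$$

Markov's inequality and a union bound give $\|M_I\|\le K(M_I)_{S_sS_t}$ for all intervals and angles. The product of the entries of the $M_{I_j}$ along the true path is at most $(M_I)_{S_sS_t}$. This proves (7). Part (a) follows by splitting off the intervals on either side of $I'$.

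For (b), let $E_j=\sum_\lambda|B_j^\lambda-\widetilde B_j^\lambda|$ entrywise. The left side is at most $\|\prod(P_j+E_j)-\prod P_j\|$. A term with $i$ error factors leaves at most $i+1$ runs of $P$'s. By (7), its norm is at most $\varepsilon^iK^{2i+1}\|P_1\cdots P_k\|$. Summing gives the factor $K[(1+\varepsilon K^2)^k-1]\le2k\varepsilon K^3$.

For (c), apply (b) with one label per matrix entry. The approximate path weights lie in $\mathcal C(\rho,k)\subset\mathcal C(\eta\rho/(2k),\eta/2)$. Dividing by their sum at most doubles both the logarithmic bound and the relative error. ∎

**Lemma 11** (Counting local failures)**.** *Let independent variables be attached to the steps. Declare each interval dead or alive by a rule depending only on its own variables. Let $\Delta(I)$ be the largest number of disjoint dead subintervals of $I$. If $\mathbb P(\Delta(I)=0)\ge\delta>0$, then $\mathbb P(\Delta(I)>C\log(2/\delta))\le\delta$, for an absolute $C$.*

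*Proof.* From the left, cut $I$ into shortest segments satisfying $\mathbb P(\Delta\ge1)\ge1/2$, followed by a remainder. Independence bounds the number of complete segments by $k\le\log_2(1/\delta)$. Delete their last steps. Each of the at most $k+1$ remaining intervals $I_j$ has $\mathbb P(\Delta(I_j)\ge1)<1/2$.

Repeatedly choosing the earliest-ending dead subinterval finds a largest disjoint family. Each chosen endpoint is a stopping time, so $\mathbb P(\Delta(I_j)\ge i)\le2^{-i}$. Thus $\mathbb E(3/2)^{\Delta(I_j)}\le4$. The $\Delta(I_j)$ are independent, and $\Delta(I)\le k+\sum_j\Delta(I_j)$. Markov's inequality completes the proof. ∎

**Lemma 12** (Few switches)**.** *Let $\gamma^1,\dots,\gamma^r,x$ be independent copies of a finite, possibly inhomogeneous Markov chain. If the $\gamma^i$ never meet one another, list in time order the index $i$ at each meeting of $x$ with a $\gamma^i$. Let $\mathrm{sw}(x)$ count the changes in this list. Then*

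$$\mathbb P\{\text{the }\gamma^i\text{ never meet and }\mathrm{sw}(x)\ge k\}\le2^{-k}.$$

*Proof.* Proceed through time and uniformly permute the continuations of paths occupying a common state. The Markov property shows that the resulting tuple has the original law. The multiply occupied points, and the path segments between them, are unchanged.

Suppose the new tuple belongs to the event. Then these points $z_1,z_2,\dots$ occur at distinct times, each is doubly occupied, and the last path visits all of them. It switches after $z_j$ exactly when only one of the two segments leaving $z_j$ ends at $z_{j+1}$. The set of such $j$ is determined before the permutations. At each one, the last path takes the required segment with conditional probability $1/2$. ∎

**Lemma 13** (Interpolation)**.** *Let $m_0=\lceil\log_2N\rceil+1$. Suppose $\psi$ is holomorphic on $|\theta|<\rho$, with $\psi(0)=0$ and $|\psi|\le N$. Suppose also that $|\psi|\le\beta$, where $\beta\ge1$, at the nodes*

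$$\frac\rho2\cos\frac{(2j-1)\pi}{2m_0},\qquad 1\le j\le m_0.$$

*Then $|\psi(\theta)|\le C\beta m_0^2|\theta|/\rho$ for $|\theta|<\rho/(2m_0)$.*

*Proof.* By Cauchy's estimate, the Taylor polynomial of degree $m_0-1$ approximates $\psi$ within one on $|\theta|\le\rho/2$. Expand it in Chebyshev polynomials $T_k(2\theta/\rho)$. Discrete orthogonality at the nodes bounds each coefficient by $2(\beta+1)$. Since $|T_k(z)|\le(|z|+\sqrt{1+|z|^2})^k\le e^{k|z|}$, we obtain $|\psi|\le C\beta m_0$ on $|\theta|<\rho/(2m_0)$. Apply Schwarz's lemma. ∎

### B.4 Induction on the number of nonmeeting paths

To prove Proposition 9, we descend on $r$.

**Base case.** For $r=n+1$, only single steps need treatment. Put $R^2=C(d+L)$, with $C$ large in terms of $n,p$. The density of $Y_t(\theta)$ is at most $\|M_t\|$. Hence the expected fraction of $\|M_t\|$ contributed by $|g-Y_t(\theta)|>R$ is at most $n\mathbb P(|\xi_t|>R)$. Gaussian tails, Markov's inequality, and a union bound show that, with probability at least $1-N^{-p}$, every such fraction is at most $N^{-p}/2$ and all $|\xi_t|,|\xi_t'|\le R$.

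Retain only $|g-G_t|\le3R$, which includes $|g-Y_t(\theta)|\le R$ at every real angle. After removal of a common scalar, the retained integrand is its value at zero times

$$\exp\langle\xi_t(\cos\theta-1)+\xi_t'\sin\theta,\ g-G_t\rangle.$$

For complex $|\theta|\le1$, the exponent has modulus at most $6R^2|\theta|$. The retained entries therefore lie in $\mathcal C(1/(12R^2),1/2)$. Normalizing proves the base case.

**Parameters.** Assume the proposition for $r+1$. Fix $p$ and set

$$K=N^{2p+6},\qquad \alpha=N^{-p}K^{-3r},\qquad \eta=1/(50n).$$

Let $p'\ge p+1$ be a constant chosen last. Put $\varepsilon=N^{-p'}$, and let $\rho$ be the radius given by the induction hypothesis for $p'$. Set

$$q=\lceil np'L\rceil,\qquad \rho'=\eta\rho/(4q).$$

Let $\mathcal T$ be the nodes of Lemma 13 for radius $\rho'$. Since $\rho$ does not depend on the set of angles, we may apply the induction hypothesis and Lemma 10 to $\Theta\cup\mathcal T$. We work on the event where both hold. An angle is *admissible* if it lies in this set and has modulus below $\rho'$.

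Below, $C$ depends only on $n,p$, while $c$ may also depend on $p'$. We take $N$ large in terms of all three. *Negligible* means at most $N^C\varepsilon^{1/3}$. For large $p'$, every negligible quantity is smaller than each fixed power of $1/N$ with which we compare it.

**Step 1: make $r$ paths survive at every node.** Call an interval dead at $\theta$ if $\alpha_r(\cdot,\theta)<\alpha$, and let $\Delta_\theta$ be the corresponding count from Lemma 11. Condition on $(S,G)$ and take $\delta=N^{-p-4}$. The variables $\Delta_0(I)$ and $\Delta_\theta(I)$ have the same conditional law. Thus at least one of the events $\Delta_0(I)=0$ and $\Delta_\theta(I)>CL$ has conditional probability at most $\delta$. Except with probability $N^{-p-1}$, they do not occur together for any $I$ and $\theta\in\mathcal T$.

The three exceptional events have total probability at most $N^{-p}$. We now fix an outcome outside them.

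Let $\alpha_r(I,0)\ge N^{-p}$. Lemma 10(a) gives $\Delta_0(I)=0$. For each node, repeatedly delete the last step of the earliest-ending remaining dead subinterval. Altogether this deletes at most $CL^2$ steps. The remaining *pieces* have no subinterval that is dead at an angle of $\mathcal T\cup\{0\}$.

**Step 2: make $r+1$ paths meet regularly.** Cut each piece from the left into *blocks*, each a shortest interval with $\alpha_{r+1}(\cdot,0)<\varepsilon$. Separating its last step writes a block as at most two $(\rho,\varepsilon)$-tame intervals. Any incomplete final block is also tame. Bundle $q$ consecutive complete blocks into a *group*.

A piece is now a union $J$ of groups, followed by at most $2q$ tame intervals. We claim that

$$J\text{ is }(c\rho'/L^4,\ \text{negligible})\text{-tame}.\tag{8}$$

Given (8), Lemma 10(c) first handles each remainder and then joins the $CL^2$ resulting intervals and deleted steps. The final radius is $c\rho/L^7$, and the error is at most $N^{-p}$ for large $p'$. So (8) completes the induction.

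Number the groups of $J$ by $1,\dots,m$. From now on, record paths and their meetings only at block endpoints. Let $\mu^\theta$ be the resulting Markov law under $\nu_J^\theta$. Let $\mu_j^\theta$ be the corresponding law under group $j$'s own measure $\nu$. By Lemma 10(c), at admissible angles $\mu_j^\theta$ is negligibly close to a Markov law $\widetilde\mu_j^\theta$ with probabilities in $\mathcal C(\rho',\eta)$.

Consider $r+1$ independent full paths in a group at angle zero. By Lemma 10(a), two of them meet somewhere in a given block except with probability $K^{3(r+1)}\varepsilon$. After the first such meeting, those two are conditionally independent with the same law. They therefore agree at the block's endpoint with conditional probability at least $1/n$. Iterating over blocks gives

$$(\mu_j^0)^{\otimes(r+1)}(\text{no two meet})\le(1-1/n)^q+nK^{3(r+1)}\varepsilon\le N^C\varepsilon.\tag{9}$$

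**Step 3: choose reference paths.** Sample $\gamma^1,\dots,\gamma^r$ from $(\mu^0)^{\otimes r}$, conditioned on never meeting. The conditioning event has probability at least $\alpha$. We can choose the sample to satisfy three properties.

1. For each $i$, a $\mu^0$-path avoids all $\gamma^k$ with $k\ne i$ with probability at least $\alpha/(4r)$.
2. In each group $j$, a $\mu_j^0$-path avoids all reference paths with probability at most $N^C\varepsilon$. For each $i$, the same bound holds for the event that two independent $\mu_j^0$-paths avoid each other and all $\gamma^k$ with $k\ne i$.
3. $\mathbb E_{x\sim\mu^0}(3/2)^{\mathrm{sw}(x)}\le16/\alpha$.

For Property 1, integrate over $\gamma^i$ first. The avoidance probability is below $t$ with conditional probability at most $t/\alpha$. For Property 2, Lemma 10(a) and (9) bound the expectation of each probability by $N^C\varepsilon$. For Property 3, Lemma 12 bounds the expectation over the reference paths by $4/\alpha$. Markov's inequality and union bounds, with an increase in $C$, make each property fail with probability at most $1/4$. Fix a sample satisfying all three.

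Property 2 extends to $\widetilde\mu_j^\theta$ and $\mu_j^\theta$ at every admissible angle, because $\widetilde\mu_j^\theta\le e^\eta\widetilde\mu_j^0$.

**Step 4: factor each strand.** Label a path in a group by $i$ if it meets $\gamma^i$ and no other reference path. Use $*$ if it meets several, and $\varnothing$ if it meets none. Split the group's normalized transfer matrix accordingly as $P_j=\sum_\lambda B_j^\lambda$.

Fix $i,j$. Let $U_{ab}(\theta)$ be the $\widetilde\mu_j^\theta$-probability of having endpoints $a,b$ and avoiding all $\gamma^k$ with $k\ne i$. At admissible angles, Property 2 gives $\|U-B_j^i\|\le N^C\varepsilon$. Property 1, Lemma 10(a), and $\widetilde\mu_j^\theta\ge e^{-\eta}\widetilde\mu_j^0$ give $\|U\|\ge N^{-C}$.

Put $u=U\mathbf1$ and $v=U^\top\mathbf1/\|U\|$. Their entries lie in $\mathcal C(\rho',\eta)$ and $\mathcal C(\rho',2\eta)$, respectively. If two paths counted by $U$ meet, exchanging their tails at the first meeting preserves their joint weight and the avoidance condition. Hence

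$$\|U\|\cdot\|U-uv^\top\|\le2\,(\widetilde\mu_j^\theta)^{\otimes2}\{\text{both are counted by }U\text{ and do not meet}\}.$$

Thus $\|B_j^i-uv^\top\|\le\varepsilon_1$, for some $\varepsilon_1=N^C\varepsilon$.

We also need the approximation to lie below $B_j^i$ at zero. Delete the coordinates of $u,v$ whose values at zero are below $\varepsilon_1^{1/3}$, and multiply $u$ by $1-\varepsilon_1^{1/3}$. Call the results $u_j^i,v_j^i$, and set $\widetilde B_j^i=u_j^i(v_j^i)^\top$. Every retained entry has decreased by at least $\varepsilon_1$ at zero. The change is negligible at all admissible angles.

Define $\widetilde B_j^*$ from $\widetilde\mu_j$, multiplying each entry by the largest constant in $[0,1]$ that puts it below $B_j^*$ at zero. Set $\widetilde B_j^\varnothing=0$. Then

$$\sum_\lambda\|B_j^\lambda(\theta)-\widetilde B_j^\lambda(\theta)\|\text{ is negligible},\qquad \widetilde B_j^\lambda(0)\le B_j^\lambda(0).\tag{10}$$

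An *itinerary* is a label sequence $\lambda=(\lambda_1,\dots,\lambda_m)$ without $\varnothing$. Put

$$W_\lambda=\prod_j\widetilde B_j^{\lambda_j},\qquad Z=\|P_1\cdots P_m\|.$$

Let $D(\lambda)$ count its stars and its adjacent pairs of different numerical labels. Each of these accounts for a distinct switch of any path with that itinerary. Property 3 and the domination in (10) give

$$\sum_\lambda(3/2)^{D(\lambda)}\|W_\lambda(0)\|\le16Z(0)/\alpha.\tag{11}$$

Write $Z_{a:b}=\|P_a\cdots P_b\|$. By Property 1 and Lemma 10(a), the measure $\nu$ of groups $a,\dots,b$ at zero assigns probability at least $N^{-C}$ to using only the labels $i,\varnothing$. Lemma 10(b) and (10) then give, at admissible angles,

$$\|\widetilde B_a^i\cdots\widetilde B_b^i(0)\|\ge N^{-C}Z_{a:b}(0),\qquad \|\widetilde B_a^i\cdots\widetilde B_b^i(\theta)\|\le2Z_{a:b}(\theta).\tag{12}$$

In particular, the following functions are well defined for $1\le j<m$:

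$$w_j^i(\theta)=\log\frac{v_j^i(\theta)^\top u_{j+1}^i(\theta)}{v_j^i(0)^\top u_{j+1}^i(0)}.$$

They are holomorphic and bounded by $3\eta$ on $|\theta|<\rho'$. Put $F_k^i=\sum_{j\le k}w_j^i$ and $F^i=F_{m-1}^i$.

Call boundary $j$ *clean* for $\lambda$ if $\lambda_j=\lambda_{j+1}\ne*$. At most $2D(\lambda)$ boundaries are not clean, and there are at most $D(\lambda)+1$ runs of a constant numerical label. Multiply the rank-one matrices within each run. Every entry of $W_\lambda$ becomes a sum of terms

$$(\text{nonnegative constant})\cdot\exp\Big(\sum_{j\text{ clean}}w_j^{\lambda_j}(\theta)+\chi(\theta)\Big),\qquad e^\chi\in\mathcal C\big(\rho',4\eta(D(\lambda)+1)\big).\tag{13}$$

Here $\chi$ collects one $u$-entry and one $v$-entry per run, and one matrix entry per star.

**Step 5: compare the strands.** Fix $\theta\in\mathcal T$. Dividing the inequalities in (12) gives

$$\sum_{j=a}^{b-1}w_j^i(\theta)\le\log\frac{Z_{a:b}(\theta)}{Z_{a:b}(0)}+CL.\tag{14}$$

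Survival at $\theta$ provides a matching lower bound. Call an $r$-tuple of itineraries *proper* if no two have the same numerical label in any group. By Step 1, $r$ independent $\mu^\theta$-paths never meet with probability at least $\alpha$. By Property 2 and Lemma 10(a), there is negligible probability that a label $\varnothing$ occurs, or that two paths share a numerical label in a group without meeting there. Lemma 10(b) therefore gives

$$\sum_{\text{proper}}\ \prod_{k=1}^r\|W_{\lambda^k}(\theta)\|\ge\frac\alpha4Z(\theta)^r.\tag{15}$$

For a proper tuple, put $D=\sum_kD(\lambda^k)$. Apart from at most $2D$ boundaries, all $r$ itineraries are clean and use each numerical label exactly once. By (13), the product in (15) is at most its value at zero times

$$\exp\Big(\sum_iF^i(\theta)+12r\eta D+4\eta(D+r)\Big)\le e\,(3/2)^D\exp\Big(\sum_iF^i(\theta)\Big).$$

Combining this with (11) and (15) yields

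$$\sum_iF^i(\theta)\ge r\log\frac{Z(\theta)}{Z(0)}-CL.$$

Each summand has the upper bound (14), so each is at least $\log(Z(\theta)/Z(0))-CL$.

Now apply (14) to the prefix $1{:}k$ and the suffix $k{+}1{:}m$. Equation (7) gives $Z\le Z_{1:k}Z_{k+1:m}\le K^2Z$ at both angles. Consequently,

$$\Big|F_k^i(\theta)-\log\frac{Z_{1:k}(\theta)}{Z_{1:k}(0)}\Big|\le CL.$$

The logarithm does not depend on $i$. Thus $F_k^i-F_k^1$ is bounded by $CL$ at every node, and by $6\eta m\le N$ on the disc. Lemma 13 gives

$$|F_k^i(\theta)-F_k^1(\theta)|\le CL^3|\theta|/\rho'\qquad\big(|\theta|<\rho'/(2m_0)\big).\tag{16}$$

**Step 6: remove the common factor.** Put $\rho''=c\rho'/L^4$ and multiply every $W_\lambda$ by $e^{-F^1}$. In the exponent of (13), each run now contributes a difference of two functions of the form $F_k^i-F_k^1$. What remains is $\chi$ and at most $2D(\lambda)$ terms $-w_j^1$. By (16) and Schwarz's lemma, the exponent has modulus at most

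$$Cc\,(D(\lambda)+1)/L\qquad(|\theta|<\rho'').$$

Keep the itineraries with $D(\lambda)\le D_0:=\lceil6p'L\rceil$. Choose $c$ so that this bound is at most $1/2$ for retained itineraries and at most $(D(\lambda)+1)\log(5/4)$ for all itineraries. By (11), at real angles in this disc the discarded mass is at most

$$20(5/6)^{D_0}Z(0)/\alpha\le20\varepsilon Z(0)/\alpha.$$

The retained mass is at least $Z(0)/2$ at zero by Lemma 10(b), and hence at least $e^{-1/2}Z(0)/2$ at all these angles.

The retained matrix has entries in $\mathcal C(\rho'',1/2)$. After normalization its entries lie in $\mathcal C(\rho'',1)$. By (10) and Lemma 10(b), it is negligibly close to $M_J/\|M_J\|$ at the admissible angles in this disc. This proves (8), Proposition 9, and Theorem 2. ∎

To prove Corollary 3, use $\sum_xb_x\nabla\log b_x=0$, the bound $|r_H-1/2|\le1/2$, and Cauchy–Schwarz:

$$|\nabla\ell_a|^2\le\frac1{4\tau^2}\sum_xb_x|\nabla\log b_x|^2.$$

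Averaging or summing over actions gives the two sensitivity bounds. The softmax maximizes expected reward plus $\tau$ times entropy, which gives the value bound. ∎

### B.5 The lower bound for near-optimal policies

To prove Theorem 4, we build encoders that turn a uniform bit $\beta\in\{\pm1\}$ into a random $\pm1$ signal. The terminal reward is one for guessing $\beta$. Let $\lambda$ be the posterior log-odds in favor of the true bit, and put $w=(1+e^\lambda)^{-1}$. Bayes' rule gives

$$\mathbb Ef(-\lambda)=\mathbb Ee^{-\lambda}f(\lambda),\qquad \mathbb Ew^2=\tfrac12\mathbb Ew,\qquad \mathrm{NS}_u(w)=\mathbb Ew-2\mathbb Eww'.\tag{17}$$

The level-zero encoder emits $\beta$ once and has two states. At the next level, draw $m$ uniform shares conditioned to have product $\beta$. Encode each share $k$ times independently with the preceding encoder. Storing $\beta$ and the running product multiplies the state count by four. The stage index supplies all counters.

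Repetition adds log-odds. The shares are unconditionally independent, so taking their product multiplies the quantities $1-2w$. By induction, the law of $(\lambda,\lambda')$ given $\beta$ does not depend on $\beta$. Different copies therefore contribute independent, identically distributed pairs.

Let $p=2^{-10}$. Let $c_0>0$ be the smaller of $p/8$ and the level-zero value of $\mathrm{NS}_1(w)$. Suppose an encoder has $\mathrm{NS}_u(w)\ge c_0$. We claim that, for an absolute $C_0$ and any $k\ge C_0^2$, some $m\le e^{Ck}$ gives a new encoder satisfying

$$\mathbb Ew_+\ge p/4,\qquad \mathbb Ew_+w_+'\le2p^2\quad\text{at }u_+=C_0u/\sqrt k.\tag{18}$$

By (17), this implies $\mathrm{NS}_{u_+}(w_+)\ge c_0$, so the construction can be iterated.

Put $Z=\mathbb Ee^{-\lambda/2}$, so $c_0\le\mathbb Ew\le Z\le1$. Under the tilt $e^{-\lambda/2}/Z$, the variable $\lambda$ is symmetric by (17). Its second moment is $2\mathbb E[\lambda^2e^{-\lambda/2};\lambda>0]/Z\le5/c_0$. For $k$ repetitions, write $\bar w=(1+e^{\sum\lambda_i})^{-1}$. Jensen's inequality under the tilt gives

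$$\mathbb E\bar w=Z^k\,\widetilde{\mathbb E}\,\frac1{2\cosh(\sum\lambda_i/2)}\ge\tfrac12Z^ke^{-C_1\sqrt k}.\tag{19}$$

The function $f=e^{-\lambda/4}=(w/(1-w))^{1/4}$ has derivative at least $1/4$ in $w$. Concavity of $\mathrm{NS}$ gives $\mathrm{NS}_{u_+}(f)\ge C_0c_0/(16\sqrt k)$. Since $\bar w\le\prod f_i$,

$$\mathbb E\bar w\bar w'\le\big(Z-\tfrac12\mathrm{NS}_{u_+}(f)\big)^k\le Z^ke^{-C_0c_0\sqrt k/32}.$$

For large $C_0$, this is at most $p\,\mathbb E\bar w$. As $\mathbb E\bar w\bar w'\ge(\mathbb E\bar w)^2$, we also have $\mathbb E\bar w\le p$.

Take $m=\lfloor p/\mathbb E\bar w\rfloor$. Then $m\mathbb E\bar w\in[p/2,p]$, and (19) gives $m\le e^{Ck}$. Equation (18) follows from

$$\mathbb Ew_+=\tfrac12\big[1-(1-2\mathbb E\bar w)^m\big],\qquad w_+\le\sum_{i=1}^m\bar w_i.$$

After $D$ levels, the encoder has $2\cdot4^D$ states and length at most $e^{C_2kD}$. It satisfies (18) at $u=(C_0/\sqrt k)^D$. Choose $k=\lfloor\log H/(C_2D)\rfloor$ and pad with constant signals.

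Let $\kappa(\beta,Y)$ be the error probability of an $\epsilon$-optimal policy. The Bayes error is at least $\mathbb Ew/2$, so $\mathbb E\kappa\ge p/8$. On $\lambda>1$, the true bit is the optimal guess by a posterior margin above $1/3$. Hence $\mathbb E[\kappa;\lambda>1]\le3\epsilon$. Also $\mathbf1\{\lambda\le1\}\le4w$. For $\epsilon\le\epsilon_0:=p/192$,

$$\mathbb E\min(\kappa,\kappa')\le16\,\mathbb Eww'+6\epsilon\le p/16.$$

Thus $\mathrm{NS}_u(\kappa)\ge(p/16)^2$. With two actions, $\mathcal I_H(\pi)\ge4\mathbb E|\nabla\kappa|^2$. Equation (5) now gives $\mathcal I_H(\pi)\ge c/u$, as required. ∎

### B.6 Value identities and uniform certificates

To prove Theorem 5, define $W_{H+1}=0$ and

$$Q_h(\mathsf H_h,a)=\mathbb E[r_h+W_{h+1}\mid\mathsf H_h,A_h=a],\qquad W_h=\tau\log\mathbb E_{a\sim\mathrm{unif}}e^{Q_h(\mathsf H_h,a)/\tau}.$$

Let $\pi_h^v$ have logits $\ell_h=Q_h/\tau$. Consider any policy $\pi$, possibly using an independent private variable. Let $J_v(\pi)$ be its regularized value, with KL costs evaluated conditionally on that variable. Telescoping $W_h$ gives the standard identity

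$$\mathbb EW_1-J_v(\pi)=\tau\sum_h\mathbb E^\pi\,\mathrm{KL}(\pi_h\|\pi_h^v).\tag{20}$$

In particular, $\pi^v$ is optimal and $V_\tau(v)=\mathbb EW_1$.

For fixed exact observations and actions, the posterior is a fixed law tilted by $\exp\sum_j(\langle y_j,G_j\rangle-|G_j|^2/2)/v_j$. The $G_j$ are bounded. Backward induction and differentiation under the integral therefore show that $Q_h$ is bounded and continuously differentiable in $(y,v)$. Locally uniformly in $v$, they give $|\nabla_yQ_h|\le C$ and $|\nabla_vQ_h|\le C(1+|y|)$. Here $C$ may depend on the model. It follows that $V_\tau$ is continuously differentiable.

Let $v^\delta$ increase $v_s$ by $\delta$. In the environment with variances $v$, run $\pi^{v^\delta}$ after replacing $Y_s$ by $Y_s+\sqrt\delta\zeta$, where $\zeta$ is a private standard Gaussian. This policy has regularized value $V_\tau(v^\delta)$. Its logits differ from those of $\pi^v$ by

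$$\sqrt\delta\,\langle\nabla_{Y_s}\ell_h,\zeta\rangle+o(\sqrt\delta),$$

where the gradient is zero for $h<s$. The difference is bounded by $C\sqrt\delta(1+|\zeta|+|Y|)$.

The KL divergence between the two softmax laws, divided by $\delta$, thus converges to $\frac12\operatorname{Var}_{a\sim\pi_h^v}\langle\nabla_{Y_s}\ell_{h,a},\zeta\rangle$. It is bounded by $C(1+|\zeta|+|Y|)^2$. The trajectory likelihood ratio between the policies is bounded and tends to one. Divide (20) by $\delta$, apply dominated convergence, and average over $\zeta$ to obtain (2). ∎

For Corollary 6, sum (2) over $s$:

$$\frac{dV_\tau}{d\log\sigma}=-\tau\sigma^2\sum_h\mathcal I_h(\pi_h^v).\tag{21}$$

Integrate and use $0\le V_\tau\le H$. ∎

For Corollary 7, the lower bound in (3) holds because the agent can add noise. The regularized optimum is the policy of Corollary 3. By (21), increasing the variance by a factor $1+\delta$ lowers $V_\tau$ by at most $\Lambda\delta/(8\tau)$. Also $V^\star-\tau\log|\mathcal A|\le V_\tau\le V^\star$. Minimizing $\tau\log|\mathcal A|+\Lambda\delta/(8\tau)$ proves (3).

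Now take $\delta=2\epsilon^2/(\Lambda\log|\mathcal A|)$. Add Gaussian noise of variance $\delta\sigma^2$ to the history and apply an optimal policy for the resulting noise level. By (3), this policy is $\epsilon$-optimal. The Gaussian laws centered at $y,y'$ have total variation distance at most $|y-y'|/(\sigma\sqrt{2\pi\delta})$, which implies (4). ∎

### B.7 A sharp threshold under feedback

To prove Theorem 8, we let the agent hold the register of a bias-amplifying computation. The environment checks that register through rare events.

**The computation.** Form a read-once formula by $k$ levels of substitution into $(x_1\wedge x_2)\vee(x_3\wedge x_4)$. It has $m=4^k$ leaves. One level maps the probability $p$ of a true input to $1-(1-p^2)^2$. This increasing map has attracting fixed points $0,1$ and one interior fixed point $p_*=(\sqrt5-1)/2$, where its derivative exceeds $3/2$. For small $c>0$ and large $k$, leaf probabilities $p_*+e^{-ck}$ and $p_*-e^{-ck}$ therefore make the formula true with probability at least $0.99$ and at most $0.01$, respectively.

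Short-circuit evaluation from left to right needs to store only the next relevant leaf or the final value. At each position this register has at most $w=2k+2$ possible values, which we number $1,\dots,w$.

**The environment.** Put $T=2\cdot10^4m$, $\varrho=T^{-w}$, and $\omega=100m\varrho$. The latent states are $(u,z)\in\{0,1,2\}\times\{\pm1\}$ and absorbing states *accept* and *reject*. The terminal reward indicates acceptance.

At each leaf, the environment reveals the current register value $x$ exactly. It draws a fresh uniform $z$ and emits $G=z$. It independently draws $u$ with

$$\mathbb P(u=1)=T^{-x}/2,\qquad \mathbb P(u=2)=T^{x-w}/2.$$

The agent returns a guess of $z$ and a claimed register value $x'$. The environment rejects with probability $T^{x'-w}$ if $u=1$, with probability $T^{-x'}$ if $u=2$, and never if $u=0$. Averaged over $u$, the rejection probability is

$$\tfrac12\varrho\,(T^{x'-x}+T^{x-x'}).$$

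This equals $\varrho$ for a true claim and is at least $\varrho T/2$ for a false one.

If there is no rejection, the environment updates $x'$, using the correctness of the guess as the leaf value. Invalid register values are updated arbitrarily. After the last leaf, with probability $\omega$, it accepts or rejects according to the computed value. Otherwise it starts a new trial. Use $\lceil5/\omega\rceil$ trials. They take $e^{O(k^2)}$ stages, so we may choose $k$ of order $\sqrt{\log H}$ and pad with forced stages.

**The value gap.** The best guessing probability is $\Phi(1/\sigma)$, where $\Phi$ is the normal distribution function. Define $\sigma_\mp$ by $\Phi(1/\sigma_\mp)=p_*\pm e^{-ck}$. Then $\sigma_+/\sigma_-=1+O(e^{-ck})$.

At $\sigma_-$, true claims and optimal guesses give acceptance probability at least $0.99\omega(1-m\varrho)$ per trial. The absorption probability per trial lies in $[\omega,1.01\omega]$. The value is therefore at least $0.99(1-m\varrho)(1-e^{-5})/1.01>0.9$.

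At $\sigma_+$, fix any policy and any history at the start of a trial. Simulate the trial while ignoring absorption, and let $f$ be the probability of a false claim. Each guess is correct with conditional probability at most $p_*-e^{-ck}$. By monotonicity, the actual leaves satisfy the formula with probability at most $0.01$. Acceptance in this trial thus has probability at most $\omega(0.01+f)$.

The first false claim and the final coin show that absorption has probability at least $\max(f\varrho T/2,\omega)$. The ratio of acceptance to absorption probabilities is therefore at most $0.01+2\omega/(\varrho T)=0.02$. Summing over trials gives $V^\star(\sigma_+^2)\le0.02$.

Finally, regularization with the stated $\tau$ changes either optimal value by at most $0.1$. Integrating (21) from $\sigma_-$ to $\sigma_+$ gives the sensitivity claim. ∎
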